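# Hard Core Sequences Cannot Always Be Avoided: Comparators and Resolution in Unweighted MaxSAT

Claude

*Autonomous unpublished manuscript*

In this paper, we study the best core sequence available to a Core-guided MaxSAT solver. We consider unweighted instances and solvers that reformulate with comparators, such as MSAT, PMRes, and OLL with totalizers, and we measure SAT calls by resolution size. We prove that every core sequence for maximum matching in the complete graph $K_n$ needs size $2^{\Omega(\sqrt n)}$. The bound holds for comparator networks of any size, whether or not they are guided by cores. It is tight for the pairwise encoding when non-minimal cores are allowed. It follows from a structure theorem: on every graph, a short certificate of this kind for a bound on the matching number yields a vertex set, at most slightly larger than the bound, that covers all but a few edges. We also prove that, in this setting, it is NP-hard to distinguish instances with a polynomial sequence from those with only exponential ones, even when an optimal solution is given.

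## 1 Introduction

The Maximum Satisfiability (MaxSAT) problem asks for an assignment that satisfies a set of hard clauses and falsifies as few soft clauses as possible. Core-guided algorithms solve it by repeatedly asking a SAT solver for an unsatisfiable core and reformulating the soft clauses in that core. Each reformulation introduces variables that later SAT calls can use.

Alòs, Ansótegui, and Torres (2026) describe this process with MaxSAT rules and the *Extension* rule. They give a bipartite matching instance on which one core sequence is polynomial and another is exponential, and they propose searching among sequences. Later solver work has adopted this idea (Martins 2026). Two questions determine how far the approach can go. Does an easy instance always have a good sequence? When a good sequence exists, can it be found efficiently?

We answer both negatively, the second assuming $\mathrm{NP}\ne\mathrm{RP}$. Throughout, instances are unweighted, reformulations are built from the comparator rule *D4*, and SAT calls are charged by the size of their resolution proofs.

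As our first contribution, we show that these solvers are essentially limited to vertex cover arguments on matching instances. Suppose that a certificate of size $S$ shows that a graph has no matching with $k$ edges. Then some set of at most $(1+\varepsilon)k$ vertices covers all but $O_\varepsilon(k\log^2(S+k))$ edges (Theorem 5.5). The difficulty is that the solver chooses its own extension variables, which can be arbitrarily many and can each depend on all the soft clauses. We overcome this with a restriction that makes every wire of a comparator network local.

As our second contribution, we determine the cost of the best sequence on $K_n$. With the pairwise encoding and a free choice of cores and totalizer trees, it is $2^{\Theta(\sqrt n)}$ (Theorems 6.1 and 6.2). The lower bound holds even for proving that a matching has fewer than $0.99n$ edges. For even $n$, listing every soft clause twice creates a sequence of size $O(n^3)$. Thus splitting weights can achieve what no choice of cores can.

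As our third contribution, we prove that selecting a good sequence is NP-hard (Theorem 7.1). This holds even when the optimum is known and the good sequence needs only unit propagation.

## 2 Preliminaries

**Definition 2.1.** Fix $q\ge2$. A *$q$-graph* $G=(V,E)$ is a hypergraph whose edges have $q$ vertices each, with any two edges sharing at most one vertex. The 2-graphs are the simple graphs. We write $N=|E|$, and $\nu(G)$ for the largest size of a *matching*, that is, a set of disjoint edges.

**Definition 2.2.** The instance $\mathrm{MATCH}(G)$ has a soft unit clause $x_e$ of weight 1 for each edge $e$. For each vertex $v$ it has a set $H_v$ of hard clauses, over the variables $x_e$ with $v\in e$ and auxiliary variables private to $v$. An assignment to these $x_e$ extends to a model of $H_v$ iff at most one of them is true. The *pairwise encoding* consists of the clauses $\neg x_e\vee\neg x_f$ for distinct $e,f$ containing $v$. The optimal cost is $N-\nu(G)$.

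Our lower bounds hold for every choice of the encodings $H_v$.

**Definition 2.3.** Resolution derives $A\vee B$ from $z\vee A$ and $\neg z\vee B$. A *refutation* derives the empty clause $\Box$. The *size* of a derivation is its number of clauses.

We use two Chernoff bounds for a sum $X$ of independent variables in $[0,1]$. If $\mathbb E X\le\mu$, then $\Pr[X\ge2\mu]\le e^{-\mu/3}$. If $\mathbb EX\ge\mu$, then $\Pr[X\le\mu/2]\le e^{-\mu/8}$.

## 3 Core-Guided Solvers as Comparator Networks

Rule *D4* replaces two soft formulas and preserves the number of true ones:

$$\textbf{D4}\qquad\frac{\varphi_1\qquad\varphi_2}{\varphi_1\vee\varphi_2\qquad\varphi_1\wedge\varphi_2}$$

**Definition 3.1.** A *network* has one position for each soft clause, which initially holds that clause, and a finite sequence of *gates*. A gate $(a,b)$ applies *D4* to positions $a\ne b$, placing the disjunction at $a$ and the conjunction at $b$. Each formula that appears is a *wire* and is named by a variable. The initial wires are named by the $x_e$.

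**Definition 3.2.** A clause over wire variables is *$k$-valid* if it is true whenever at least $k$ of the $x_e$ are true and every variable takes the value of its wire. The hard clauses play no role here. A *$k$-certificate* for $G$ is a network together with a resolution refutation from the hard clauses of $\mathrm{MATCH}(G)$ and any $k$-valid clauses. Its size is the size of the refutation.

A $k$-certificate proves $\nu(G)<k$. The network is not counted in its size. All clauses produced by applying the *Extension* rule to wires are 0-valid, as are all redundant clauses implied by these definitions.

**Definition 3.3.** A *run* builds a network whose positions are initially *open*, and may add 0-valid clauses as hard clauses at any time. A step has three parts:

1. Choose a core $z_1,\dots,z_r$ at open positions, and derive a subclause of $\neg z_1\vee\dots\vee\neg z_r$ by resolution from the current hard clauses.
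2. Apply gates to these positions so that one of them holds a wire $z$ equivalent to $z_1\wedge\dots\wedge z_r$.
3. Add the hard clause $\neg z$ and close that position.

The *lower bound* of the run is the number of closed positions. Its *size* is the total number of clauses in its derivations, counting shared clauses once.

This definition covers Algorithm MSAT of Alòs et al. (2026), with any $\mathrm{ALK}_k$ and any of its three extension strategies. It covers PMRes (Narodytska and Bacchus 2014), whose new variables are wires of $\mathrm{ALK}_1$. It also covers OLL (Andres et al. 2012) with sorting networks or totalizers, because totalizer variables are wires of the network that sorts the inputs of each tree node in turn.

Core minimization, postponement, and cover optimization only affect which steps are taken. Renaming literals, or simplifying an added clause with $\neg z$, changes the size by at most a constant factor.

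**Lemma 3.4.** *A run of size $S$ on $\mathrm{MATCH}(G)$ with lower bound $L\ge1$ gives an $(N-L+1)$-certificate of size $O(S+N^2)$ with the same network.*

*Proof.* Each added unit $\neg z$ follows from the core clause and the 0-valid clauses $\neg z\vee z_i$ in $O(N)$ steps. Gates preserve the number of true positions. Hence the disjunction of the $L$ closed wires is $(N-L+1)$-valid. Resolving it with the $L$ units gives $\Box$. ∎

Certificates also cover applications of *D4* to formulas that do not form a core, and Model-guided search over a single sorting network or totalizer.

### 3.1 Related Work

The closest result is Theorem 7.3 of Alòs et al. (2026), which bounds one particular sequence on an instance that also has a polynomial one. Bonacina, Levy, and Liberal (2026) introduce the Comparator Calculus to model Core-guided inference, and use it to design solvers that are not guided by cores. We take the comparator viewpoint from these two papers. Narodytska and Bjørner (2022) and Katsirelos (2023) analyze the cores and bounds that Core-guided algorithms implicitly compute.

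Lower bounds for MaxSAT resolution (Filmus et al. 2020; Bonet et al. 2021) concern a different proof system. Resolution lower bounds for matching principles (Haken 1985; Razborov 2004) concern fixed encodings, and Liew (2026) allows extension variables local to one vertex of a bounded-degree graph. These results do not cover networks chosen by the prover.

One can trivially make every sequence hard by hiding a hard unsatisfiable formula behind a single soft clause. In our instances with the pairwise encoding, every minimal core of the input is an explicit binary clause.

Our proofs use several earlier ideas. Following a single input through a comparator circuit appears in Cook, Filmus, and Lê (2014). Our selection of groups is inspired by the moving-knife procedure (Dubins and Spanier 1961). Section 5.2 adapts random restrictions (Beame and Pitassi 1996), adversary arguments (Pudlák 2000), and the heavy pigeons of Razborov (2004).

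## 4 Localizing a Comparator Network

We traverse a network gate by gate. Each position is either *full* or holds a possibly empty *bag* of edges. Initially, the position of $x_e$ holds the bag $\{e\}$. A gate $(a,b)$ acts as follows:

- If neither position is full, $a$ receives the union of the bags and $b$ receives the empty bag.
- If exactly one is full, $a$ becomes full and $b$ receives the bag of the position that was not full.
- If both are full, nothing changes.

Between gates we may perform two operations. We may *delete* edges from bags. We may also *freeze* a nonempty subset $D$ of a bag: $D$ becomes a new *group*, the whole bag is removed, and its position becomes full.

Let $D_1,\dots,D_k$ be all the groups, in order of creation. A *transversal* $T$ consists of one edge from each group. We identify it with the assignment that makes $x_e$ true iff $e\in T$.

**Lemma 4.1.** *For any network and any choice of these operations, the value of each wire on transversals is determined by the edge chosen from a single group.*

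*Proof.* We first show that no bag ever meets two groups. Suppose that $e\in D_i$ and $f\in D_j$, with $i<j$, share a bag at some time. Gates never separate edges, and an edge that leaves the bags never returns. So $f$ is in the bag that is removed when $D_i$ is frozen, and it cannot be frozen later. This is a contradiction.

Fix a transversal $T$. Every bag therefore contains at most one edge of $T$. We claim that, at all times, a position is true under $T$ iff it is full or its bag meets $T$.

This holds initially. If a gate joins two bags, their union contains at most one edge of $T$. The conjunction is then false, and the disjunction is true iff the union meets $T$. If an input of the gate is full, the disjunction is true and the conjunction copies the other input. Deleted edges are not in $T$. Finally, a position at which we freeze is true, since its bag contains a whole group. This proves the claim.

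Each wire is thus constant or tests whether $T$ meets a subset of one group. ∎

**Example 4.2.** Apply gate $(1,2)$ to $x_{e_1},\dots,x_{e_4}$ and freeze $\{e_1,e_2\}$. Gate $(1,3)$ then leaves the bag $\{e_3\}$ at position 3. Apply gate $(3,4)$ and freeze $\{e_3,e_4\}$. The wire $(x_{e_1}\vee x_{e_2})\wedge x_{e_3}$ mentions both groups, but on transversals it equals $x_{e_3}$.

## 5 From Short Certificates to Vertex Covers

We now choose groups for which it is hard to rule out a transversal that is a matching. If we fail to create $k$ such groups, the failure will exhibit an almost complete vertex cover.

**Definition 5.1.** A *flower* is a set of at least two edges that are either pairwise disjoint or all contain one vertex, the *center*. Its *petals* are its edges with the center, if any, removed. In a $q$-graph, the petals of a flower are pairwise disjoint.

Any $qs^2$ edges contain a flower with $s$ edges, for $s\ge2$. Indeed, if all degrees are below $s$ and a maximal matching has fewer than $s$ edges, then there are fewer than $qs^2$ edges. This argument also finds the flower in polynomial time.

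**Definition 5.2.** A *$(k,W,\lambda)$-system* for a network consists of $k$ edge-disjoint flowers $D_1,\dots,D_k$, called groups, with $W$ edges each, such that:

1. The center of a group, if any, lies in no edge of another group.
2. Every vertex that is not a center lies in at most $\lambda W$ edges of $E'=\bigcup_iD_i$.
3. On transversals, each wire is determined by the edge chosen from a single group.

### 5.1 Selecting the Groups

Given $0<\varepsilon\le1$ and integers $k\ge1$ and $W\ge4\ln(4k)$, set
$$\rho=\varepsilon/9,\qquad s=\lceil2W\rho^{-q}\rceil,\qquad\Delta=\lceil2qs/\varepsilon\rceil,\qquad\lambda=q\rho^{-q-1}.$$
Then $s\le3W\rho^{-q}$ and $\Delta\le3qs/\varepsilon\le\lambda W$. To *retire* a vertex means to add it to $U$ and delete all its edges from all bags.

```
Algorithm Groups
 1  Color each vertex red independently with probability ρ;  U ← ∅
 2  while a gate is unprocessed or two bags are nonempty do
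 3      Process the next gate; if none is left, append and
        process a gate that joins two nonempty bags
 4      while some bag has at least q·s² edges do
 5          D ← a flower of s edges in that bag, chosen by a
                fixed rule that ignores colors
 6          if D has a red center then retire that center
 7          else
 8              Freeze D and retire its center, if any
 9              Retire every vertex that lies in Δ petals of groups
10              if there are k groups then return the groups
11  return U
```

The algorithm runs in polynomial time. Each inner iteration removes edges from the bags, and at most $N$ gates are appended.

**Lemma 5.3.** *With probability at least $1/2$, Algorithm Groups returns either groups that contain a $(k,W,\lambda)$-system, or a set $U$ with $|U|\le(1+\varepsilon)k$ that meets all but at most $2qs^2k$ edges.*

*Proof.* Colors are inspected only in line 6, and the inspected vertex is retired in the same iteration. Hence, when a flower is chosen, none of its vertices has been inspected. Conditional on the execution so far, their colors are independent and each is red with probability $\rho$.

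Each inspected vertex that is not red creates a group. The expected number of inspected red vertices is therefore at most $k\rho/(1-\rho)\le\varepsilon k/8$. By Markov's inequality, this number exceeds $\varepsilon k/2$ with probability at most $1/4$.

When a group is frozen, its $s$ petals are disjoint and uninspected. Each is entirely red with probability at least $\rho^q$, and $s\rho^q\ge2W$. So the group has fewer than $W$ red petals with probability at most $e^{-W/4}\le1/(4k)$.

With probability at least $1/2$, none of these bad events occurs. Assume this from now on.

Suppose that $k$ groups are returned. Keep $W$ edges with red petals in each group. The centers are distinct and not red, which gives condition 1. Each freeze puts a vertex in at most one new petal, so line 9 gives condition 2. Lemma 4.1, applied to the extended network, gives condition 3, which survives shrinking the groups.

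Suppose instead that $U$ is returned. It consists of fewer than $k$ centers of groups, at most $\varepsilon k/2$ inspected red vertices, and at most $qsk/\Delta\le\varepsilon k/2$ vertices from line 9. Before each gate, all bags have fewer than $qs^2$ edges, so no bag ever reaches $2qs^2$ edges. An edge that avoids $U$ is never deleted by retirement. It therefore belongs to one of the fewer than $k$ bags removed by freezing, or to the last nonempty bag. ∎

### 5.2 A Resolution Lower Bound

**Lemma 5.4.** *Let $W\ge8$ and $\lambda\ge1$. If the network of a $k$-certificate of size $S$ has a $(k,W,\lambda)$-system, then*
$$S+k\ \ge\ \exp\!\big(W/(2^{11}q^2\lambda)\big).$$

*Proof.* Put $\beta=1/(32q\lambda)$ and $t=W/(8q)$. The stated exponent is $\beta t/8$. Suppose that $S+k<e^{\beta t/8}$.

*Step 1: classifying literals.* For each vertex $v$ and each choice of at most one edge at $v$, fix a corresponding model of $H_v$. Every matching then determines a model of all the hard clauses. Call a vertex *outer* if it is not a center.

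Attach each wire variable to a group that determines it, attaching $x_e$ to $D_i$ when $e\in D_i$. Attach the auxiliary variables of each center to its group. For a literal $\ell$ attached to $D_i$, let $F(\ell)\subseteq D_i$ be the set of choices that make $\ell$ true.

Any other literal $\ell$ is on an auxiliary variable of an outer vertex $v$. Its *type* is its truth value when $v$ is unmatched. For type 0, let $F(\ell)$ be the set of edges of $E'$ at $v$ whose choice makes $\ell$ true. This set has at most one edge in each group. For type 1, let $F(\ell)=\emptyset$.

For a clause $C$, let $F(C)=\bigcup_{\ell\in C}F(\ell)$, and let $R(C)$ be the set of outer vertices with a type 1 literal in $C$. A group $D_i$ is *heavy* in $C$ if $|F(C)\cap D_i|\ge W/4$. The clause is *wide* if it has at least $t$ heavy groups or $|R(C)|\ge t$.

*Step 2: a random restriction.* Put each outer vertex in a set $Z$ independently with probability $\beta$. Start with $M_0=\emptyset$ and process the groups in order. Independently with probability $\beta$, group $D_i$ proposes a uniformly random edge $e_i\in D_i$. We add $e_i$ to $M_0$ if it is disjoint from $Z$ and from the edges already in $M_0$.

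An edge of $D_j$ is *blocked* if it meets $Z$ or an edge of $M_0$ from another group. Let $P_j$ be the union of the petals of $D_j$. The petals are disjoint, so by condition 1 the number of blocked edges of $D_j$ is at all times at most
$$X_j=|Z\cap P_j|+\sum_{i\ne j}|e_i\cap P_j|,$$
where absent proposals contribute zero. This is a sum of independent variables in $[0,q]$. Condition 2 gives $\mathbb EX_j\le qW\beta(1+\lambda)\le W/16$. Therefore
$$\Pr[X_j\ge W/8]\le e^{-W/(48q)}\le e^{-\beta t/8}.$$

Call $C$ *killed* if $M_0$ meets $F(C)$ or $Z$ meets $R(C)$. If $|R(C)|\ge t$, then $C$ survives with probability at most $(1-\beta)^t$.

Suppose instead that $C$ has at least $t$ heavy groups. If a heavy group has fewer than $W/8$ blocked edges when it is processed, it adds an edge of $F(C)$ to $M_0$ with conditional probability at least $\beta/8$. Hence the probability that $C$ survives while all $X_j<W/8$ is at most $(1-\beta/8)^t$.

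Since $(S+k)e^{-\beta t/8}<1$, we can fix $Z$ and $M_0$ so that every wide clause of the refutation is killed and every group has fewer than $W/8$ blocked edges.

*Step 3: states.* Consider matchings $M$ that satisfy $M_0\subseteq M\subseteq E'$, avoid $Z$, and have at most one edge in each group. Such an $M$ is a *state* for a clause $C$ of the refutation if:

- (a) $M\cap F(C)=\emptyset$;
- (b) every type 1 literal of $C$ is false under $M$;
- (c) $M$ has an edge in every heavy group of $C$.

Condition (b) forces $M$ to cover $R(C)$. So (a) and (b) alone imply that $C$ is not killed, and hence not wide. We need two operations.

*Shrinking.* In a state, keep only $M_0$, the edges in heavy groups, and the edges that cover $R(C)$. The result is a state with $|M\setminus M_0|<2t$.

*Extending.* Suppose that $M$ satisfies (a) and (b), that $|M\setminus M_0|\le3t$, that $M$ has no edge in $D_i$, and that $|F(C)\cap D_i|\le W/4+1$. Each edge of $M\setminus M_0$ meets at most $q$ edges of $D_i$. So the number of edges of $D_i$ that are blocked, meet an edge of $M\setminus M_0$, or lie in $F(C)$ is at most
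$$W/8+3qt+W/4+1=3W/4+1<W.$$
We can therefore add an edge of $D_i$ while keeping (a). Condition (b) is also kept, since the vertices of $R(C)$ are already matched.

*Step 4: walking through the refutation.* The matching $M_0$ is a state for $\Box$. Suppose that $C$ has a state $M$ and is obtained by resolving on $z$. We show that one premise has a state. First shrink $M$.

Suppose that $z$ is attached to $D_i$. If $M$ has no edge in $D_i$, then $D_i$ is not heavy, and we extend $M$ to it. Take the premise $C'$ whose literal on $z$ is false for the edge of $M$ in $D_i$. Then (a) and (b) hold for $C'$. Only $D_i$ can become heavy, so (c) holds too.

Suppose now that $z$ belongs to an outer vertex. Take the premise $C'$ whose literal $\ell$ on $z$ is false under $M$. Again (a) and (b) hold for $C'$, so $C'$ has fewer than $t$ heavy groups. A heavy group of $C'$ that has no edge in $M$ was not heavy in $C$, and it contains at most one edge of $F(\ell)$. We can thus extend $M$ to these groups one at a time, keeping $|M\setminus M_0|\le3t$. This gives a state for $C'$.

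It follows that some initial clause $C$ has a state $M$.

*Step 5: initial clauses have no state.* By (a) and (c), no group is contained in $F(C)$. So some transversal avoids $F(C)$. If $C$ is a clause over wire variables, this transversal falsifies it while making exactly $k$ of the $x_e$ true. Hence $C$ is not $k$-valid.

So $C\in H_v$ for some $v$. If $v$ is a center, shrink and extend $M$ so that it has an edge in the group of $v$. We check that every literal of $C$ is false under $M$:

- Literals of type 0 are false by (a), and literals of type 1 are false by (b).
- Literals attached to a group that has an edge in $M$ are false by (a).
- Any remaining literal is on a variable $x_e$, attached to a group that has no edge in $M$ and is therefore not heavy. It cannot be $\neg x_e$, since $|F(\neg x_e)|\ge W-1$. So it is $x_e$, where $e$ lies in that group or outside $E'$. In both cases $e\notin M$.

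Thus a matching falsifies a hard clause, which is a contradiction. ∎

### 5.3 The Structure Theorem

**Theorem 5.5.** *For each $q\ge2$ there is a constant $c_q$ with the following property. Let $k\ge1$ and $0<\varepsilon\le1$, and let a $q$-graph $G$ have a $k$-certificate of size at most $S$. Then some set $U$ of at most $(1+\varepsilon)k$ vertices meets all but at most*
$$c_q\,\varepsilon^{-4q-2}\,k\,\ln^2(S+k)$$
*edges. Given $G$, $k$, $\varepsilon$, $S$ and the network, but not the refutation, such a set can be found in polynomial time with probability at least $1/2$.*

*Proof.* Run Algorithm Groups with $W=\lceil2^{12}q^2\lambda\ln(S+k)\rceil$. This is at least $\max\{8,4\ln(4k)\}$. By Lemma 5.4, the network has no $(k,W,\lambda)$-system. So Lemma 5.3 yields $U$ with probability at least $1/2$. At most $2qs^2k$ edges avoid $U$, and $s=O_q(\varepsilon^{-2q-1}\ln(S+k))$. ∎

Conversely, a vertex cover gives a short run.

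**Lemma 5.6.** *Use the pairwise encoding, and partition the soft clauses into $u$ nonempty parts, each consisting of distinct edges through a common vertex. Let the parts have sizes $d_1,\dots,d_u$. There is a run of size $O(\sum_id_i^2)$ with lower bound $\sum_i(d_i-1)$, in which every core is binary and is refuted by unit propagation.*

*Proof.* For a part $e_1,\dots,e_d$, put $y_1=x_{e_1}$. Use the cores $\{y_i,x_{e_{i+1}}\}$ in order, with *D4* producing $y_{i+1}\leftrightarrow y_i\vee x_{e_{i+1}}$. Each clause $\neg y_i\vee\neg x_{e_j}$ with $i<j$ is a hard clause or follows from earlier ones in two steps. Assuming $x_{e_{i+1}}$ propagates $\neg x_{e_1},\dots,\neg x_{e_i}$, and then $\neg y_i$. ∎

This is the usual At-Most-One reasoning, which also gives the good sequence of Alòs et al. (2026).

## 6 Unavoidable Hard Sequences

Lemma 5.6 proves $\nu(K_n)\le n-1$ in polynomial size. No network can improve this bound by a constant factor at polynomial cost.

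**Theorem 6.1.** *Fix $0<\delta<1$. For $1\le k\le(1-\delta)n$, every $k$-certificate for $K_n$ has size $2^{\Omega_\delta(\sqrt n)}$. In particular, every run that reaches the optimum of $\mathrm{MATCH}(K_n)$ has size $2^{\Omega(\sqrt n)}$.*

*Proof.* Apply Theorem 5.5 with $\varepsilon=\delta$. At least $\delta^2n$ vertices lie outside $U$, and they span $\Omega_\delta(n^2)$ edges. Hence $\ln^2(S+k)=\Omega_\delta(n)$. For runs, apply Lemma 3.4 with $k=\lfloor n/2\rfloor+1$. ∎

### 6.1 The Lower Bound Is Tight

**Theorem 6.2.** *With the pairwise encoding, $\mathrm{MATCH}(K_n)$ has a run of size $2^{O(\sqrt n)}$ that reaches the optimum. It uses one non-minimal core and one totalizer, followed by unit cores.*

*Proof.* Assume $n\ge3$ and let $h=\lceil\log_2n\rceil$. For $0\le j\le h$, the *blocks* of level $j$ are the nonempty sets $\{i2^j+1,\dots,(i+1)2^j\}\cap\{1,\dots,n\}$. A *cell* of level $j$ is the set of edges joining two possibly equal blocks of that level, when this set is nonempty.

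Cells of level 0 are single edges, and the only cell of level $h$ is $E$. A cell of level $j\ge1$ is a union of at most four cells of level $j-1$. Join them by a *local* binary tree with at most seven nodes. Together, the local trees form a binary tree whose nodes are sets of edges.

The first core consists of all the soft clauses. Reformulate it with the two-sided totalizer on this tree (Bailleux and Boufkhad 2003). Its variable $y_{c,a}$ says that at least $a$ edges of node $c$ are chosen. For the children $c',c''$ of $c$, its clauses are
$$y_{c',a}\wedge y_{c'',b}\to y_{c,a+b},\qquad y_{c,a+b+1}\to y_{c',a+1}\vee y_{c'',b+1},$$
where $y_{c,0}$ is true and $y_{c,|c|+1}$ is false. The ordering clauses $y_{c,a+1}\to y_{c,a}$ can be derived bottom-up in polynomial size, by cases on the counts of the two children.

A *demand* assigns integers $0\le a_c\le|c|$ to pairwise disjoint nodes. It is *refuted* once we derive a subclause of $\bigvee_{a_c>0}\neg y_{c,a_c}$. *Splitting* $c$ distributes $a_c$ between its children. If all the splittings of a demand at $c$ are refuted, the same case analysis refutes the demand in polynomially many further steps.

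Let $A$ be a block of level $j$. A node is *relevant* to $A$ if it is a cell of level $j$ with an end in $A$, or belongs to the local tree of such a cell. All edges of a relevant node $c$ have the same number $w_A(c)\in\{1,2\}$ of ends in $A$. A demand on relevant nodes is *critical* for $A$ if
$$\sum_cw_A(c)\,a_c\in\{|A|+1,\ |A|+2\}.$$

We refute all critical demands by induction on $j$. For $j=0$, such a demand asks for at least two edges at one vertex, so a hard clause refutes it.

Let $j\ge1$. Splitting within local trees preserves criticality, so it suffices to treat demands on cells of level $j-1$. The block $A$ is the union of one or two blocks of that level. For one of them, say $A'$, the demand asks for more than $|A'|$ edge ends in $A'$. Drop the cells with no end in $A'$, and decrease the other entries one unit at a time until the demand is critical for $A'$. That demand is already refuted, and the ordering clauses then refute the original one.

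A block of level $j$ has at most $r=7\cdot2^{h-j}$ relevant nodes, and the entries of a critical demand sum to at most $b=3\cdot2^j$. Since $br\le42n$, the number of its critical demands is at most
$$\binom{b+r}{r}=\sum_i\binom bi\binom ri\le\sum_i\frac{(br)^i}{(i!)^2}\le e^{2\sqrt{br}}=2^{O(\sqrt n)}.$$
There are $O(n)$ blocks, so the whole derivation has size $2^{O(\sqrt n)}$.

At level $h$ we obtain $\neg y_{E,\lfloor n/2\rfloor+1}$. The ordering clauses give the unit cores $y_{E,a}$ for all $a>\lfloor n/2\rfloor$. The lower bound thus reaches $N-\lfloor n/2\rfloor$. ∎

### 6.2 The Effect of the *Fold* Rule

Give every soft clause weight 2. A solver that unfolds weights only down to the minimum weight of a core never splits a weight on this instance, so Theorem 6.1 applies to it. Now apply *Fold*$^{-1}$ once to each soft clause, replacing it with two copies of weight 1.

**Corollary 6.3.** *For even $n$ and the pairwise encoding, $\mathrm{MATCH}(K_n)$ with every soft clause listed twice has a run of size $O(n^3)$ that reaches the optimum.*

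*Proof.* Assign one copy of each edge to each of its ends, and apply Lemma 5.6 to these $n$ parts. The lower bound is $2N-n=2(N-n/2)$, which is the optimum. ∎

## 7 Selecting a Good Sequence Is NP-Hard

Finding short resolution proofs is NP-hard (Atserias and Müller 2020). The next theorem identifies a separate obstacle, since it applies to an algorithm that only has to output the cores and gates, without any proofs.

**Theorem 7.1.** *Fix $0<\delta<1/4$. Consider instances $\mathrm{MATCH}(G)$ for 3-graphs $G$, with the pairwise encoding and with an optimal solution given. It is NP-hard to distinguish the following two cases:*

1. *A run of size $O(N^2)$ reaches the optimum using only binary cores refuted by unit propagation.*
2. *Every run that reaches the optimum has size greater than $2^{N^{1/4-\delta}}$.*

*Moreover, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm outputs, with probability at least $1/2$ on every instance in case 1, the network of a run of size at most $2^{N^{1/4-\delta}}$ that reaches the optimum.*

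*Proof.* Deciding whether a simple cubic graph $\Gamma$ has a proper 3-edge-coloring is NP-complete (Holyer 1981). Let $\Gamma$ have $m$ edges.

*Construction.* A *point* is a pair consisting of an edge of $\Gamma$ and one of three colors. For each edge, its three points form a *line*. For each vertex and color, the three incident edges paired with that color also form a line. There are $3m$ points and $3m$ lines. Each point lies on three lines, and two lines share at most one point. Proper colorings are exactly the sets of points that meet every line once, and each has $m$ points.

Let $t\ge100$ be an odd multiple of 3, to be chosen below. The vertices of $G$ are the pairs $(a,i)$ with $a$ a point and $i\in\mathbb Z_t$. For each line $\{a,b,c\}$, include all edges $\{(a,i),(b,j),(c,l)\}$ with $i+j+l=0$. This is a 3-graph with $N=3mt^2$ edges.

The incidence graph of points and lines is bipartite and 3-regular, so it decomposes into three perfect matchings in polynomial time. We can therefore order each line so that every point occurs once in each of the three places. On each ordered line, take the edges with indices $(3y,\,3y+1,\,-6y-1)$ for $0\le y<t/3$. Since $t/3$ is odd, the three coordinates run through the residues congruent to 0, 1, and 2 modulo 3, respectively. These edges form a perfect matching. Hence $\nu(G)=mt$, and we have an optimal solution.

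*From a coloring to a run.* The $mt$ vertices above the points of a proper coloring cover all the edges of $G$. Lemma 5.6 then gives case 1.

*From a run to a coloring.* Suppose that a run of size at most $2^{N^{1/4-\delta}}$ reaches the optimum. Apply Lemma 3.4 and Theorem 5.5 with $k=mt+1$ and $\varepsilon=1/(100m)$. We obtain a set $U$ with $|U|\le(1+\varepsilon)(mt+1)$ that is avoided by at most
$$O_\delta\big(m^{14}\cdot mt\cdot N^{1/2-2\delta}\big)=O_\delta\big(m^{16}t^{2-4\delta}\big)$$
edges. Choose $t$, polynomial in $m$, so that $t^{4\delta}\ge C_\delta m^{17}$ for a large enough constant $C_\delta$. Then at most $\varepsilon t^2$ edges avoid $U$.

Let $u_a$ be the fraction of the vertices above point $a$ that lie in $U$. For a line $L$, put $\sigma_L=\sum_{a\in L}u_a$. A vertex above $L$ covers $t$ of the $t^2$ edges of $L$, so $\sigma_L\ge1-\varepsilon$. Also
$$\sum_L\sigma_L=3|U|/t\le3m+0.09.$$
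Together these give $\sigma_L\le1.09+3m\varepsilon=1.12$ for every line.

Write $L=\{a,b,c\}$ with $u_a\ge u_b\ge u_c$. Then $u_b+u_c\le2\sigma_L/3<3/4$. At least $(1-u_a)(1-u_b-u_c)t^2$ edges of $L$ avoid $U$, so $u_a\ge1-4\varepsilon\ge0.96$. It follows that $u_b,u_c\le0.16$. The points $a$ with $u_a>1/2$ therefore meet every line exactly once and form a proper coloring.

Thus a graph with no proper coloring yields case 2. For the last statement, Theorem 5.5 finds $U$ from the network alone, and the resulting coloring can be verified. The assumed algorithm would therefore place 3-edge-coloring in RP. ∎

## 8 Conclusions and Future Work

We have identified two limits on searching for core sequences, for unweighted solvers that reformulate with comparators and whose SAT calls are simulated by resolution. An easy instance may have no good sequence, and a good sequence may be NP-hard to select when it exists. These are worst-case results, and they leave room for selection heuristics to succeed on practical benchmarks.

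The lower bound rests on the fact that *D4* never copies a soft formula. Corollary 6.3 shows that a single extra copy of each soft clause can give an exponential speedup. This supports the study of solvers that split weights even on unweighted inputs, for example through linear programming as in Katsirelos (2025).

Our results do not cover such solvers, nor SAT solvers that introduce their own extension variables. We leave open whether, for every $r\ge2$, allowing $r+1$ copies of each soft clause is exponentially stronger than allowing $r$.
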